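\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[hmargin=3.5cm,vmargin=3.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Th}[subsubsection]{Theorem}
\newtheorem{Pro}[subsubsection]{Proposition}
\newtheorem{Le}[subsubsection]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\Xb}{\overline{X}}
\newcommand{\lb}{\overline{\lambda}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dom}{\textup{dom}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\begin{document}

\title{Cramér's theorem without separability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We compute the entropy $s$ of the empirical means of i.i.d.\ vectors in an arbitrary locally convex space. The only assumption is that, for a defining family of seminorms, the seminorms of translated linear combinations of the vectors are measurable. No separability, tightness or moment condition is needed. We show that $s=-\widetilde p^{\,*}$, where $\widetilde p$ is the pressure $p$ corrected by the almost sure lower $\ell^1$ estimates which the sample satisfies. In a Fréchet space, the absence of such estimates is equivalent to $p=(-s)^*$, and also to the upper bound for convex sets. We deduce that Cramér's identity $s=-p^*$ holds for all i.i.d.\ samples in a Fréchet space if and only if the space does not contain $\ell^1(\omega_1)$. Here non-measurable linear forms enter $p$ through upper integrals, and samples may be defined on Fubini extensions of the product measures; under the continuum hypothesis, ordinary products suffice.
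\end{abstract}

\section{Introduction}

Let $(X_n)_{n\ge1}$ be i.i.d.\ vectors with law $\mu$ in a locally convex space $X$. The entropy $s(x)$ is the exponential rate of the probability that the empirical mean $\Xb_n$ is close to $x$. The central identity of Cramér's theory expresses it through the pressure $p(\lambda)=\log\EE(e^{\lambda(X_1)})$:
$$
s=-p^*.
$$
Bahadur and Zabell \cite{BaZ79} proved this under a regularity condition on $\mu$; see \cite{Cer07} for a systematic account and \cite{Pet18} for separable Banach spaces. Petit \cite{Pet11} obtained it for every law on a \emph{measurable locally convex space}, that is, a space whose topology and $\sigma$-algebra are generated by separable seminorms. For convex-tight laws he also proved the upper bound for convex sets and described the domain of $s$. In \cite{Pet19} he extended the identity to projective limits of normed spaces whose addition is measurable for the Borel $\sigma$-algebra, and he answered a question of Cerf with an example in which $s\ne-p^*$. Two questions remain. What is the entropy in general? And in which spaces is it always equal to $-p^*$?

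\medskip

Our answer to the first question rests on one notion. Call a measurable function $w\ge0$ a \emph{weight} if there is a continuous seminorm $q$ such that, for all $n$ and all real $a_1,\dots,a_n$,
$$
\sum_{i=1}^n|a_i|\,w(X_i)\le q\Big(\sum_{i=1}^n a_iX_i\Big)\qquad\text{almost surely.}
$$
Assuming only the measurability of enough seminorms (Section~\ref{s:models}), we prove that
\begin{equation}\label{e:intro}
s(x)=\inf_{\lambda\in X^*}\ \inf_{w\text{ weight}}\Big(\log\EE^*\big(e^{\lambda(X_1)-w(X_1)}\big)-\lambda(x)\Big),
\end{equation}
where $\EE^*$ is the upper expectation. When every weight vanishes almost everywhere, we say that the situation is \emph{tame}. Linear forms are then automatically measurable, and \eqref{e:intro} reads $s=-p^*$. In a Fréchet space, tameness is necessary and sufficient for the dual identity $p=(-s)^*$ and for the upper bound for convex sets, so it replaces convex tightness by an exact condition.

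\medskip

A non-zero weight produces an uncountable family with a lower $\ell^1$ estimate. This is impossible for a separable seminorm, so the identity of \cite{Pet11} is a special case of \eqref{e:intro}. It is also impossible in many non-separable spaces. For instance, we obtain Cramér's theorem in the uniform norm for every càdlàg process on $[0,1]$, although such a process need not be Borel measurable and its law may have empty support. Among Fréchet spaces, we show that $\ell^1(\omega_1)$ is exactly the obstruction, which answers the second question. The counterexample needed for this equivalence lives on a Fubini extension of the product measures. It can be taken on the ordinary products when $X$ contains $\ell^1([0,1])$.

\medskip

The closest work in non-separable spaces concerns empirical processes. Wu \cite{Wu94} and Arcones \cite{Arc03} give necessary and sufficient conditions for the full large deviation principle, which involve total boundedness, a uniform law of large numbers and exponential integrability. Formula \eqref{e:intro} requires none of these. Talagrand \cite{Tal87,Tal96} discovered that a bounded class fails the uniform law of large numbers only if almost all samples from some set of positive measure are shattered. Proposition~\ref{p:weight} below is essentially his theorem, in a quantitative form. The link between irregular vector-valued functions and $\ell^1(\omega_1)$ goes back to his memoir \cite{Tal84}. We also borrow a conditioning argument from Csiszár \cite{Csi84} and a renorming from Avilés, Martínez-Cervantes and Rueda Zoca \cite{AMR23}. All these tools are proved here in the form that we use.

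\medskip

The proof runs as follows. A lower $\ell^1$ estimate survives translations, and Chebyshev's inequality then gives one half of \eqref{e:intro}. For the other half, the law of large numbers may fail under every tilted law, but its defect is at most four times the integral of a weight. We minimize the Laplace transform jointly over linear forms and weights, and we tilt by the minimizer. The first order condition then pays for the defect, and the factor four is harmless because the weights form a cone. The remaining results are deduced from \eqref{e:intro}. In the last section, we show that in general the entropy is not determined by the laws of the linear forms, so that a correction to the pressure is unavoidable.

\section{Setting}

\subsection{Cramér models}\label{s:models}

Throughout, $X$ is a real Hausdorff locally convex space and $X^*$ is its topological dual. A \emph{Cramér model} on $X$ is a sequence of complete probability spaces $(X^n,\cF_n,\PP_n)_{n\ge1}$ with the following three properties.

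\medskip

\textsf{(M$_1$)} Permutations of the coordinates preserve $\cF_n$ and $\PP_n$.

\medskip

\textsf{(M$_2$)} One has $\cF_m\otimes\cF_n\subset\cF_{m+n}$. If $E\in\cF_{m+n}$, then the section $E_y$ belongs to $\cF_n$ for $\PP_m$-almost every $y\in X^m$, and $y\mapsto\PP_n(E_y)$ is measurable with integral $\PP_{m+n}(E)$.

\medskip

\textsf{(M$_3$)} The topology of $X$ is defined by the set $\cQ$ of those continuous seminorms $q$ for which $y\mapsto q(x+a_1y_1+\dots+a_ny_n)$ is $\cF_n$-measurable for all $n\ge1$, $x\in X$ and $a\in\R^n$.

\medskip

We write $\cF=\cF_1$ and $\mu=\PP_1$. The main case is that of a \emph{product model}, where $\PP_n$ is the completion of $\mu^{\otimes n}$. Then \textsf{(M$_1$)} and \textsf{(M$_2$)} are automatic. In general they are the axioms of Keisler's graded probability spaces \cite{Kei85}; this extra freedom matters only for the necessity part of Theorem~\ref{t:spaces}.

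We denote the coordinates by $X_1,\dots,X_n$ and their mean by $\Xb_n$, and we write $\PP$ and $\EE$ without index. By \textsf{(M$_1$)} and \textsf{(M$_2$)}, any $k$ distinct coordinates have law $\PP_k$, disjoint groups of coordinates are independent, and Fubini's theorem applies to any group of coordinates. The set $\cQ$ is a convex cone, so every continuous seminorm is dominated by one of its elements. For $q\in\cQ$ we put
$$
K_q=\{\lambda\in X^*\,;\ |\lambda|\le q\}.
$$
This set is convex and weak$^*$ compact.

\subsection{Entropy and pressure}

Let $\cG$ be the $\sigma$-algebra of the sets $A\subset X$ such that $\{\Xb_n\in A\}\in\cF_n$ for all $n$, and let $\mu_n(A)=\PP(\Xb_n\in A)$. The balls $\{q(\cdot-x)<1\}$, $q\in\cQ$, belong to $\cG$ and form a basis of neighbourhoods of $x$. The \emph{entropy} is
$$
s(x)=\inf_{q\in\cQ}\ \liminf_{n\to\infty}\frac1n\log\PP\big(q(\Xb_n-x)<1\big),
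$$
and $\dom(s)=\{s>-\infty\}$. The lower bound is built into this definition:

\medskip

\textsf{(LB)} for all $A\in\cG$, $\ \displaystyle\liminf_{n\to\infty}\frac1n\log\mu_n(A)\ge\sup_{\textup{int}(A)}s$.

\medskip

As in \cite{Pet11}, we say that $\mu$ is \emph{carried by} $D\subset X$ if every measurable set disjoint from $D$ is null, and we consider the following upper bound:

\medskip

\textsf{(UB$_{\flat,D}$)} for all $A\in\cG$ such that $A\cap D$ is relatively compact,
$$
\limsup_{n\to\infty}\frac1n\log\mu_n(A)\le\sup_{\overline{A\cap D}}s.
$$
The \emph{weak large deviation principle} consists of \textsf{(LB)} and \textsf{(UB$_{\flat,X}$)}.

Linear forms are not assumed to be measurable. For $\lambda\in X^*$, let $\lb$ be its measurable envelope: $\lb$ is measurable, $\lb\ge\lambda$, and $\lb\le f$ a.e.\ whenever $f$ is measurable and $\lambda\le f$ a.e. If $\lambda\in K_q$, then $|\lb|\le q$ a.e. The \emph{pressure} is
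$$
p(\lambda)=\log\int e^{\lb}\,d\mu,
$$
which is the usual quantity when $\lambda$ is measurable. For $f:X^*\to[-\infty,+\infty]$ we write $f^*(x)=\sup_\lambda(\lambda(x)-f(\lambda))$. Likewise $(-s)^*(\lambda)=\sup_x(\lambda(x)+s(x))$.

\subsection{Weights and reduced pressure}\label{s:weights}

Let $q\in\cQ$. A \emph{$q$-weight} is a measurable function $w:X\to[0,+\infty)$ such that, for all $n\ge1$ and $a\in\R^n$,
\begin{equation}\label{e:W}
\sum_{i=1}^n|a_i|\,w(y_i)\le q\Big(\sum_{i=1}^na_iy_i\Big)
\end{equation}
for $\PP_n$-almost every $y$. The set $\cW_q$ of $q$-weights contains $0$, is convex, and is closed under almost everywhere convergence of sequences. Its elements satisfy $w\le q$ a.e. Since $\cW_q+\cW_{q'}\subset\cW_{q+q'}$ and $t\cW_q=\cW_{tq}$ for $t>0$, the set of all \emph{weights}
$$
\cW=\bigcup_{q\in\cQ}\cW_q
$$
is a convex cone. The \emph{reduced pressure} is
$$
\widetilde p(\lambda)=\inf_{w\in\cW}\ \log\int e^{\lb-w}\,d\mu .
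$$

Choose an increasing sequence of weights $w_k$ such that $\mu(w_k>0)$ tends to $\sup_{w\in\cW}\mu(w>0)$, and put $T=\bigcap_k\{w_k=0\}$. Every weight vanishes a.e.\ on $T$, and up to null sets $T$ is the largest set with this property. We call $T$ the \emph{tame part}, and we say that the model is \emph{tame} if $\mu(T)=1$. Finally, let
$$
p_T(\lambda)=\log\int_Te^{\lb}\,d\mu,\qquad
\Lambda=\Big\{\lambda\in X^*\,;\ \exists w\in\cW\quad\int e^{\lb-w}\,d\mu<\infty\Big\}.
$$
Note that $0\in\Lambda$. Dominated convergence along the weights $w+kw_k$ gives
\begin{equation}\label{e:reduced}
\widetilde p=p_T\ \text{ on }\Lambda,\qquad\widetilde p=+\infty\ \text{ outside }\Lambda.
\end{equation}

\section{Cramér's theory}

\subsection{Statement of the main results}

\begin{Th}\label{t:main}
Consider any Cramér model on a locally convex space $X$. Then\\
$\bullet$ the entropy is $s=-\widetilde p^{\,*}$, that is,
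$$
\forall x\in X\qquad s(x)=\inf_{\lambda\in\Lambda}\big(p_T(\lambda)-\lambda(x)\big);
$$
in particular, $s=-p_T^*$ if $p$ is finite everywhere;\\
$\bullet$ if $\mu$ is carried by a convex set $D$, then \textup{\textsf{(UB$_{\flat,D}$)}} holds and $\dom(s)\subset\overline D$; in particular, the weak large deviation principle holds;\\
$\bullet$ if the model is tame, then every $\lambda\in X^*$ is measurable and $s=-p^*$; conversely, if $\mu$ is symmetric and $s=-p^*$, then the model is tame.
\end{Th}

The second theorem deals with the properties that \cite{Pet11} derives from convex tightness.

\begin{Th}\label{t:frechet}
Consider any Cramér model on a Fréchet space $X$. Then $(-s)^*=p_T$ on $\Lambda$, and in particular
$$
\sup_Xs=\log\mu(T).
$$
The following properties are equivalent:\\
\textup{(i)} the model is tame;\\
\textup{(ii)} $p=(-s)^*$;\\
\textup{(iii)} for every convex $C\in\cG$ and every $n\ge1$, $\ \frac1n\log\mu_n(C)\le\sup_{\overline C}s$.\\
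When they hold, $\frac1n\log\mu_n(C)\to\sup_Cs$ for every open convex $C\in\cG$, and $\overline{\dom(s)}$ is the intersection of the closed half-spaces of $\mu$-measure one.
\end{Th}

The third theorem concerns the space alone. A family $(e_\gamma)$ in $X$ is an \emph{$\ell^1$-family} if there is a continuous seminorm $q$ such that $q(\sum a_\gamma e_\gamma)\ge\sum|a_\gamma|$ for every finitely supported real family $(a_\gamma)$. As usual, $\omega_1$ is the first uncountable ordinal.

\begin{Th}\label{t:spaces}
If a locally convex space contains no uncountable $\ell^1$-family, then every Cramér model on it is tame. For a Fréchet space $X$, the following properties are equivalent:\\
\textup{(i)} no subspace of $X$ is isomorphic to $\ell^1(\omega_1)$;\\
\textup{(ii)} every Cramér model on $X$ is tame;\\
\textup{(iii)} $s=-p^*$ for every Cramér model on $X$;\\
\textup{(iv)} $p=(-s)^*$ for every Cramér model on $X$.\\
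If $X$ contains $\ell^1([0,1])$, then \textup{(ii)}, \textup{(iii)} and \textup{(iv)} already fail for a product model. Hence, under the continuum hypothesis, the equivalence remains true for product models alone.
\end{Th}

\textbf{Remark:} For product models and without the continuum hypothesis, we make no claim about spaces that contain $\ell^1(\omega_1)$ but not $\ell^1([0,1])$.

\subsection{Examples of applications}

All the models in this section are product models.

\medskip

$\bullet$ \textbf{Measurable locally convex spaces.} The spaces of \cite{Pet11} fall within our setting (Section~\ref{s:product}), and each of their continuous seminorms is separable. The points of an $\ell^1$-family are at mutual $q$-distance at least $2$, so such a family is countable. Every law is therefore tame, and we recover the weak large deviation principle and the identity $s=-p^*$ of \cite{Pet11}.

\medskip

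$\bullet$ \textbf{Càdlàg processes in the uniform norm.} Let $X$ be the Banach space of càdlàg functions on $[0,1]$ with the supremum norm, and let $\mu$ be any law on the $\sigma$-algebra generated by the evaluations. The norm is a supremum over the rationals, so \textsf{(M$_3$)} holds. Suppose that $X$ contains an uncountable $\ell^1$-family; after scaling, $q$ is the norm. Each member is within $1/2$ of a function $\sum_{l\le m}c_l1_{[t_l,1]}$ with rational $c_l$, and infinitely many members $f_1,f_2,\dots$ share the same $m$ and $c_1,\dots,c_m$. Let $\eps_i$ be independent signs. For any times $u_i$, Doob's inequality gives $\EE\|\sum_{i\le n}\eps_i1_{[u_i,1]}\|\le2\sqrt n$. Hence
$$
n\le\EE\Big\|\sum_{i\le n}\eps_if_i\Big\|\le\frac n2+2\sqrt n\sum_{l\le m}|c_l|,
$$
which is false for large $n$. Thus $s=-p^*$, $p=(-s)^*$ and the upper bound for convex sets hold for every càdlàg process. For $X_1=1_{[U,1]}$ with $U$ uniform, all open balls of radius $1/2$ are null. This law is not tight and has empty support, which is why Theorem~\ref{t:frechet} describes $\dom(s)$ by half-spaces.

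\medskip

$\bullet$ \textbf{Dual spaces.} Let $Y$ be a separable Banach space. Give $X=Y^*$ its norm topology and the $\sigma$-algebra generated by $Y$. The norm is again a countable supremum, so every law defines a model. Then \emph{$s=-p^*$ holds for every law if and only if $Y$ does not contain $\ell^1$.} Indeed, by a theorem of Pe\l czy\'nski and Hagler (see \cite{Ros78}), the dual of a separable space without $\ell^1$ contains no $\ell^1(\Gamma)$ with $\Gamma$ uncountable, and Theorem~\ref{t:spaces} applies. Conversely, let $(f_k)$ be a normalized sequence in $Y$ equivalent to the basis of $\ell^1$. The map $x\mapsto(x(f_k))_k$ sends some weak$^*$ compact metrizable set continuously onto $\{-1,1\}^{\mathbb N}$, so it has a Borel section. Apply this section to a sequence of independent signs, and multiply the result by one more independent sign. The law obtained is symmetric, and the $X_i(f_k)$ are independent signs. Hence $\|\sum a_iX_i\|\ge\sum|a_i|$ a.s., the model is not tame, and $s\ne-p^*$.

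\medskip

$\bullet$ \textbf{Empirical measures in total variation.} Let $X$ be the space of signed Borel measures on $[0,1]$ with the variation norm, and let $X_1=\delta_U$, where $U$ has law $\pi$. The function $t\mapsto\|x+\sum a_i\delta_{t_i}\|$ is Borel, so this is a model. The indicator of $\{\delta_t\,;\ \pi(\{t\})=0\}$ is a weight. Every weight vanishes at the atoms, as one sees by taking $y_1=y_2$ and $a=(1,-1)$ in \eqref{e:W}. So $T$ is the atomic part of the law. Since $p$ is finite, $s=-p_T^*$, where $p_T(\lambda)=\log\sum_t\pi(\{t\})e^{\lambda(\delta_t)}$.

\section{More on the hypotheses}

\subsection{Product models and changes of law}\label{s:product}

Let $\cF_0$ be a $\sigma$-algebra on $X$ for which addition and dilations are measurable, and suppose that $0$ has a basis of measurable open convex neighbourhoods $C$. The gauges of the sets $C\cap(-C)$ are then measurable seminorms that define the topology. Hence every probability on $\cF_0$ gives a product model, with $\cF_0\subset\cG$. This covers the settings of \cite{Cer07} and \cite{Pet11}.

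Now consider any model. Let $\nu=h\mu$ be a probability with density $h$, and let $B=\{h>0\}$. The measures $h(y_1)\cdots h(y_n)\,d\PP_n(y)$ satisfy \textsf{(M$_1$)} and \textsf{(M$_2$)}, and so do their completions. The seminorms of $\cQ$ keep the measurability required in \textsf{(M$_3$)}. We obtain a new model, called the \emph{tilted model}, whose expectation we denote by $\EE_\nu$. Inside $B^n$, the two models have the same measurable sets and the same null sets. In particular, $\lb$ is also a measurable envelope of $\lambda$ for $\nu$. The symbols $\cQ$, $\cW_q$ and $T$ will always refer to the original model.

\subsection{Translation and localization of weights}

\begin{Le}\label{l:translate}
Let $q\in\cQ$, $B\in\cF$, and let $w:B\to[0,+\infty)$ be measurable. Suppose that, for all $n$ and $a$, \eqref{e:W} holds almost everywhere on $B^n$. Extend $w$ by $0$ outside $B$. Then, for all $z\in X$, $n\ge1$ and $a\in\R^n$,
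$$
\sum_{i=1}^n|a_i|\,w(X_i)\le q\Big(z+\sum_{i=1}^na_iX_i\Big)\qquad\text{a.s.}
$$
In particular, $w\in\cW_q$.
\end{Le}

\textbf{Proof:} Let $E$ be the set of $y\in B^n$ at which the inequality fails. If $y,y'\in E$, the triangle inequality gives
$$
q\Big(\sum a_iy_i-\sum a_iy_i'\Big)<\sum|a_i|\,w(y_i)+\sum|a_i|\,w(y_i').
$$
By the hypothesis for the coefficients $(a,-a)$, the set $E\times E$ is null, and so is $E$. This proves the inequality on $B^n$, for every $z$. In general, split $X^n$ according to the set $J=\{i\,;\ y_i\in B\}$. Fix the coordinates outside $J$, absorb their contribution into $z$, and conclude by Fubini's theorem.\qed

\section{Measurability questions}

\subsection{Random coefficients}

Let $q\in\cQ$, and let $c_1,\dots,c_n$ be real $\cF_n$-measurable functions. Then $q(\sum c_iX_i)$ is measurable. This follows from \textsf{(M$_3$)} if the $c_i$ are simple, and by a pointwise limit otherwise. We shall also use independent uniform signs $\eps_1,\dots,\eps_n$, defined on the product of $(X^n,\cF_n,\PP_n)$ with the finite space $\{-1,1\}^n$.

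\subsection{Linear forms}

\begin{Le}\label{l:envelope}
Let $\lambda_1,\dots,\lambda_n\in X^*$, and let $F$ be a real $\cF_n$-measurable function. If $\sum_i\lambda_i(X_i)\le F$ a.s., then $\sum_i\overline{\lambda_i}(X_i)\le F$ a.s.
\end{Le}

\textbf{Proof:} For $n=1$ this is the definition of the envelope. For $n\ge2$, put $G(y)=F(y)-\sum_{i<n}\overline{\lambda_i}(y_i)$, and let $g(y_n)$ be the essential infimum of $G(\cdot,y_n)$ under $\PP_{n-1}$. By \textsf{(M$_2$)}, $g$ is defined a.e.\ and measurable, because $g(y_n)\ge t$ means that the section of $\{G<t\}$ at $y_n$ is null. For almost every $y_n$, the induction hypothesis applies to $F(\cdot,y_n)-\lambda_n(y_n)$ and gives $g(y_n)\ge\lambda_n(y_n)$. Therefore $g\ge\overline{\lambda_n}$ a.e. Almost all sections of the measurable set $\{G<\overline{\lambda_n}(X_n)\}$ are thus null.\qed

\begin{Pro}\label{p:forms}
Every $\lambda\in X^*$ is equal to $\lb$ almost everywhere on $T$. In particular, $\lambda1_T$ is measurable.
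\end{Pro}

\textbf{Proof:} Choose $q$ with $\lambda\in K_q$, and put $w=\frac12\big(\lb+\overline{(-\lambda)}\big)$. Then $0\le\lb-\lambda\le2w$. Apply Lemma~\ref{l:envelope} with $F=q(\sum a_iX_i)$, first to the forms $a_i\lambda$ and then to the forms $-a_i\lambda$, and add the two inequalities. Since $\overline{a\lambda}+\overline{(-a\lambda)}=2|a|w$ a.e.\ for every real $a$, we find that $w$ is a $q$-weight. Hence it vanishes a.e.\ on $T$.\qed

\section{Proof of the main results}

A Cramér model on $X$ is fixed until Section~\ref{s:l1}.

\subsection{Upper bound for the entropy}

\begin{Pro}\label{p:upper}
For all $x\in X$,
$$
s(x)\le\inf_{q\in\cQ}\ \sup_{n\ge1}\frac1n\log\PP\big(q(\Xb_n-x)<1\big)\le-\widetilde p^{\,*}(x).
$$
\end{Pro}

\textbf{Proof:} The first inequality is clear. Let $\lambda\in X^*$ and $w\in\cW$, and choose $q\in\cQ$ with $\lambda\in K_q$ and $w\in\cW_q$. By Lemma~\ref{l:translate} with $z=-nx$, we have $\sum_{i\le n}w(X_i)\le nq(\Xb_n-x)$ a.s. Since $\lb\ge\lambda$, it follows that
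$$
\sum_{i=1}^n(\lb-w)(X_i)\ge n\lambda(x)-2nq(\Xb_n-x)\qquad\text{a.s.}
$$
For $\delta>0$ and $n\ge1$, Chebyshev's inequality now yields
$$
\frac1n\log\PP\big(q(\Xb_n-x)<\delta\big)\le\log\int e^{\lb-w}\,d\mu-\lambda(x)+2\delta .
$$
As $q/\delta\in\cQ$, it remains to take the infimum over $\delta$, $w$ and $\lambda$.\qed

\subsection{Construction of a weight}

The following statement, and the idea of obtaining it by duality, go back to Talagrand's work on the Glivenko--Cantelli problem \cite{Tal87,Tal96}.

\begin{Pro}\label{p:weight}
Let $q\in\cQ$ satisfy $q\le R$ $\mu$-a.e.\ for some finite $R$. Then there is $w\in\cW_q$ such that
$$
\limsup_{n\to\infty}\EE\,q\Big(\frac1n\sum_{i=1}^n\eps_iX_i\Big)\le\int w\,d\mu .
$$
\end{Pro}

\textbf{Proof:} For $g\in L^1(\mu)$, put
$$
\rho(g)=\limsup_{n\to\infty}\EE\,q\Big(\frac1n\sum_{i=1}^n\eps_ig(X_i)X_i\Big).
$$
This is a seminorm, and $\rho(g)\le R\|g\|_1$. By the Hahn--Banach theorem, there is $u\in L^\infty(\mu)$ such that $\int u\,d\mu=\rho(1)$ and $\int ug\,d\mu\le\rho(g)$ for all $g$. We claim that, for all $k\ge1$, $a\in\R^k$ and $E\in\cF_k$,
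\begin{equation}\label{e:claim}
\int_E\sum_{j=1}^k|a_j|\,u(y_j)\,d\PP_k(y)\le\int_Eq\Big(\sum_{j=1}^ka_jy_j\Big)\,d\PP_k(y).
\end{equation}
Since $E$ is arbitrary, the claim implies that $u$ satisfies \eqref{e:W}. Lemma~\ref{l:translate} with $B=\{u\ge0\}$ then shows that $w=\max(u,0)$ is a $q$-weight, and $\int w\,d\mu\ge\rho(1)$ as required.

To prove the claim, write $a_j=\sigma_j|a_j|$ with $\sigma_j=\pm1$. Let $g_j(y)$ be the measure of the section of $E$ obtained by fixing the $j$-th coordinate equal to $y$ (if $k=1$, let $g_1=1_E$). Put
$$
f=\sum_ja_jg_j,\qquad g=\sum_j|a_j|\,g_j .
$$
The left side of \eqref{e:claim} equals $\int ug\,d\mu$, so it is at most $\rho(g)$. Call the right side $c$. We must show that $\rho(g)\le c$.

For $n>k$, let $I_n$ be the set of $k$-tuples $\mathbf i=(i_1,\dots,i_k)$ of distinct elements of $\{1,\dots,n\}$. Define
$$
H_{\mathbf i}=1_E(X_{i_1},\dots,X_{i_k})\prod_{j=1}^k(1+\sigma_j\eps_{i_j}),\qquad
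U_n=\frac1{|I_n|}\sum_{\mathbf i\in I_n}H_{\mathbf i}\sum_{j=1}^ka_jX_{i_j}.
$$
The product in $H_{\mathbf i}$ is non-negative, has mean one and is independent of the $X_i$. The triangle inequality therefore gives $\EE\,q(U_n)\le c$. Collecting the coefficient of each $X_i$, we also have
$$
U_n=\frac1n\sum_{i=1}^n\Big(\sum_{j=1}^ka_jA_{i,j}\Big)X_i,
$$
where $A_{i,j}$ is the average of $H_{\mathbf i}$ over the $|I_n|/n$ tuples with $i_j=i$.

For such a tuple, integrating $H_{\mathbf i}$ with $(X_i,\eps_i)$ fixed gives
$$
G_{i,j}=(1+\sigma_j\eps_i)\,g_j(X_i).
$$
If two such tuples $\mathbf i$ and $\mathbf i'$ have no common entry other than $i$, then $H_{\mathbf i}-G_{i,j}$ and $H_{\mathbf i'}-G_{i,j}$ are orthogonal, by Fubini's theorem. The other pairs form a proportion at most $(k-1)^2/(n-1)$ of all pairs, and $|H_{\mathbf i}-G_{i,j}|\le2^k$. Hence
$$
\EE\big((A_{i,j}-G_{i,j})^2\big)\le\frac{4^k(k-1)^2}{n-1}.
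$$
Since $q(X_i)\le R$ a.s., we get $\EE\,q(U_n-V_n)\to0$, where
$$
V_n=\frac1n\sum_{i=1}^n\Big(\sum_{j=1}^ka_jG_{i,j}\Big)X_i=\frac1n\sum_{i=1}^n\big(f(X_i)+\eps_ig(X_i)\big)X_i .
$$
Let $V_n'$ be obtained from $V_n$ by reversing all the signs $\eps_i$. Then $\EE\,q(V_n')=\EE\,q(V_n)$ and $\frac1n\sum\eps_ig(X_i)X_i=\frac12(V_n-V_n')$. Thus $\rho(g)\le\limsup_n\EE\,q(V_n)\le c$.\qed

\subsection{A law of large numbers with a defect}

\begin{Pro}\label{p:lln}
Let $q\in\cQ$, and let $\nu=h\mu$ be a probability under which $q$ is essentially bounded. There are $w\in\cW_q$, points $b_n\in X$ and numbers $d_n\ge0$ such that
\begin{equation}\label{e:centres}
\limsup_{n\to\infty}d_n\le2\int w\,d\nu\qquad\text{and}\qquad\forall\lambda\in K_q\quad\int\lb\,d\nu\le\lambda(b_n)+d_n .
\end{equation}
Moreover, for all $x\in X$,
\begin{equation}\label{e:lln}
\limsup_{n\to\infty}\EE_\nu\,q(\Xb_n-x)\le-\inf_{\lambda\in K_q}\int\big(\lb-\lambda(x)-4w\big)\,d\nu .
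\end{equation}
\end{Pro}

\textbf{Proof:} Apply Proposition~\ref{p:weight} to the tilted model, and set the resulting function $w$ equal to $0$ outside $\{h>0\}$. By Lemma~\ref{l:translate}, $w$ is a $q$-weight of the original model. Put
$$
d_n=\EE_\nu\,q\Big(\frac1n\sum_{i=1}^n(X_i-X_{n+i})\Big).
$$
By \textsf{(M$_1$)}, we may exchange $X_i$ and $X_{n+i}$ for any set of indices $i$. So $d_n$ is unchanged if the $i$-th term is multiplied by $\eps_i$, and hence $d_n\le2\,\EE_\nu\,q(\frac1n\sum\eps_iX_i)$. This gives the first half of \eqref{e:centres}.

By Fubini's theorem, there is $b_n\in X$ with $\EE_\nu\,q(\Xb_n-b_n)\le d_n$. For $\lambda\in K_q$, Lemma~\ref{l:envelope} gives
$$
\frac1n\sum_{i=1}^n\lb(X_i)\le\lambda(b_n)+q(\Xb_n-b_n)\qquad\text{a.s.},
$$
and the second half of \eqref{e:centres} follows by integration. Finally, choose $\lambda\in K_q$, depending on $n$, with $\lambda(x-b_n)=q(x-b_n)$. Then
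$$
\EE_\nu\,q(\Xb_n-x)\le d_n+\lambda(x)-\lambda(b_n)\le2d_n+\lambda(x)-\int\lb\,d\nu,
$$
which implies \eqref{e:lln}.\qed

\subsection{Lower bound for the entropy}

\begin{Pro}\label{p:lower}
For all $q\in\cQ$ and $x\in X$, there are $\lambda\in K_q$ and $w\in\cW_q$ such that
$$
\log\int e^{\lb-4w}\,d\mu-\lambda(x)\le\liminf_{n\to\infty}\frac1n\log\EE\Big(e^{-nq(\Xb_n-x)}\Big).
$$
\end{Pro}

\textbf{Proof:} Call the right side $L$. Put $\varphi(y)=1+q(x)+5q(y)$, and let $\mathcal H$ be the Hilbert space $L^2(\varphi^{-2}\mu)$. Let $\mathcal S$ be the set of pairs $(v,w)\in\mathcal H^2$ such that $|v|\le\varphi$ a.e., $w\in\cW_q$, and, for some $\lambda\in K_q$,
\begin{equation}\label{e:S}
\lambda(y-x)\le v(y)+4w(y)\qquad\text{for almost every }y.
\end{equation}
This set is convex and bounded. It is also closed. Indeed, let $(v_k,w_k)\in\mathcal S$ converge to $(v,w)$, with associated forms $\lambda_k$. Passing to a subsequence, we may assume that the convergence holds almost everywhere. Then $|v|\le\varphi$ a.e.\ and $w\in\cW_q$. A weak$^*$ cluster point $\lambda\in K_q$ of $(\lambda_k)$ satisfies $\lambda(y-x)\le\limsup_k\lambda_k(y-x)$ for every $y$, and hence \eqref{e:S}. So $\mathcal S$ is weakly compact. Its first projection $\mathcal V$ is convex and weakly compact, and
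\begin{equation}\label{e:inV}
\forall\lambda\in K_q\quad\forall w\in\cW_q\qquad\lb-\lambda(x)-4w\in\mathcal V .
\end{equation}

Let $B_m=\{q\le m\}$, where the integer $m$ is large enough that $\mu(B_m)>0$. Since $\varphi$ is bounded on $B_m$, the convex function
$$
J_m(v)=\int_{B_m}e^v\,d\mu
$$
is norm continuous on $\mathcal V$, and therefore weakly lower semicontinuous. Let $v_m$ minimize it over $\mathcal V$, and put $\nu=h\mu$ with $h=e^{v_m}1_{B_m}/J_m(v_m)$. Differentiating $J_m$ at $v_m$ along the segment from $v_m$ to $v$, we obtain
$$
\forall v\in\mathcal V\qquad\int v\,d\nu\ge\int v_m\,d\nu .
$$
Together with \eqref{e:lln} and \eqref{e:inV}, this gives
$$
\limsup_{n\to\infty}\EE_\nu\,q(\Xb_n-x)\le-\int v_m\,d\nu .
$$
On the other hand, by a change of measure and Jensen's inequality,
\begin{align*}
\frac1n\log\EE\Big(e^{-nq(\Xb_n-x)}\Big)
&\ge\frac1n\log\EE_\nu\exp\Big(-nq(\Xb_n-x)-\sum_{i=1}^n\log h(X_i)\Big)\\
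&\ge-\EE_\nu\,q(\Xb_n-x)-\int v_m\,d\nu+\log J_m(v_m).
\end{align*}
Hence $L\ge\log J_m(v_m)$.

The sets $\{v\in\mathcal V\,;\ J_m(v)\le e^L\}$ are thus non-empty and weakly compact, and they decrease with $m$. Let $v$ belong to all of them. By monotone convergence, $\int e^v\,d\mu\le e^L$. Take $\lambda$ and $w$ as in \eqref{e:S}. The function $v+4w+\lambda(x)$ is measurable and dominates $\lambda$ a.e., so it dominates $\lb$ a.e. The proposition follows.\qed

\subsection{The identity $s=-\widetilde p^{\,*}$ and the weak upper bound}

\textbf{Proof of Theorem~\ref{t:main}:} Let $q\in\cQ$ and $t>0$. We have
$$
\EE\Big(e^{-ntq(\Xb_n-x)}\Big)\le\PP\big(q(\Xb_n-x)<1\big)+e^{-nt}.
$$
Apply Proposition~\ref{p:lower} to $tq$. Since $4w$ is a weight whenever $w$ is, we get
$$
-\widetilde p^{\,*}(x)\le\max\Big(\liminf_{n\to\infty}\frac1n\log\PP\big(q(\Xb_n-x)<1\big),\,-t\Big).
$$
Letting $t\to\infty$ and taking the infimum over $q$ gives $-\widetilde p^{\,*}\le s$. So both inequalities in Proposition~\ref{p:upper} are equalities. With \eqref{e:reduced}, this proves the first point.

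Suppose now that $\mu$ is carried by a convex set $D$. Every $E\in\cF_n$ disjoint from $D^n$ is null. Indeed, by induction on $n$, the measurable set of those $y\in X$ for which $E_y$ is measurable and of positive measure is disjoint from $D$. By convexity, $\mu_n$ therefore vanishes on every element of $\cG$ disjoint from $D$. In particular, $\dom(s)\subset\overline D$. Let $A\in\cG$ be such that $\overline{A\cap D}$ is compact, and let $M>\sup_{\overline{A\cap D}}s$. By the equality in Proposition~\ref{p:upper}, each point of $\overline{A\cap D}$ lies in an open ball $U\in\cG$ with $\mu_n(U)\le e^{nM}$ for all $n$. Finitely many of these balls, say $r$, cover $A\cap D$. Then $\mu_n(A)\le re^{nM}$, and \textsf{(UB$_{\flat,D}$)} follows.

If the model is tame, then $\widetilde p=p$, and linear forms are measurable by Proposition~\ref{p:forms}. Finally, suppose that $\mu$ is symmetric, meaning that $y\mapsto-y$ preserves $\cF$ and $\mu$. From $\lb(y)+\lb(-y)\ge0$ and Jensen's inequality we get $p\ge0=p(0)$, so $p^*(0)=0$. If $s=-p^*$, then $0=s(0)\le p_T(0)=\log\mu(T)$, and the model is tame.\qed

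\subsection{Dual identity, convex sets and domain of $s$}\label{s:frechet}

In this section $X$ is a Fréchet space. Fix an increasing sequence $(q_k)$ in $\cQ$ that defines its topology. The sets $\bigcap_k\{q_k\le R_k\}$ are bounded and measurable, and their measure is arbitrarily close to $1$ for suitable $R_k$. Hence there is an increasing sequence of bounded measurable sets $T_m\subset T$ with $\mu(T\setminus T_m)\to0$.

\begin{Le}\label{l:bary}
Let $\nu=h\mu$ be a probability with $\nu(T_m)=1$ for some $m$. Then there is $b\in X$ such that $\lambda(b)=\int\lambda\,d\nu$ for all $\lambda\in X^*$.
\end{Le}

\textbf{Proof:} Weights vanish $\nu$-a.e., and $\lb=\lambda$ $\nu$-a.e.\ by Proposition~\ref{p:forms}. Apply \eqref{e:centres} with the seminorm $q_k$, to both $\lambda$ and $-\lambda$. We find $z_k\in X$ such that
$$
\forall\lambda\in K_{q_k}\qquad\Big|\int\lambda\,d\nu-\lambda(z_k)\Big|\le2^{-k}.
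$$
By the Hahn--Banach theorem, $q_k(z_k-z_l)\le2^{1-k}$ for $l\ge k$. So $(z_k)$ converges, and its limit $b$ has the required property.\qed

\medskip

\textbf{Proof of Theorem~\ref{t:frechet}:} Theorem~\ref{t:main} gives $(-s)^*\le p_T$ on $\Lambda$. We show that $(-s)^*\ge p_T$ on all of $X^*$, and for this we may assume that $\mu(T)>0$. Let $\lambda\in X^*$ and $Z_m=\int_{T_m}e^\lambda\,d\mu$. For large $m$, let $b$ be given by Lemma~\ref{l:bary} for $h=e^\lambda1_{T_m}/Z_m$. For every $\lambda'\in X^*$, Jensen's inequality yields
$$
p_T(\lambda')\ge\log Z_m+\log\int e^{\lambda'-\lambda}\,d\nu\ge\log Z_m+\lambda'(b)-\lambda(b).
$$
By Theorem~\ref{t:main}, $s(b)+\lambda(b)\ge\log Z_m$, and $\log Z_m\to p_T(\lambda)$. Thus $(-s)^*=p_T$ on $\Lambda$, and $\lambda=0$ gives $\sup s=\log\mu(T)$.

Each of (ii) and (iii) implies $\sup s=0$ (take $\lambda=0$ or $C=X$), and hence (i). Assume (i) from now on. Then $p_T=p$ and $\Lambda=\{p<\infty\}$, so the two inequalities above give (ii).

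For (iii) we condition on the event under study, as in \cite{Csi84}. Let $C\in\cG$ be convex with $\mu_n(C)>0$. Let $E=\{\Xb_n\in C\}\cap T_m^n$, with $m$ so large that $\PP(E)>0$. The event $E$ is symmetric, so the coordinates have a common conditional law $\nu$ given $E$. This law has a density with respect to $\mu$ and is concentrated on $T_m$. Lemma~\ref{l:bary} gives $b\in X$ such that
$$
\forall\lambda\in X^*\qquad\lambda(b)=\EE\big(\lambda(\Xb_n)\,\big|\,E\big).
$$
By the Hahn--Banach theorem, $b\in\overline C$, and even $b\in C$ if $C$ is open. By Jensen's inequality,
$$
np(\lambda)=\log\EE\big(e^{n\lambda(\Xb_n)}\big)\ge\log\PP(E)+n\lambda(b).
$$
Hence $s(b)=-p^*(b)\ge\frac1n\log\PP(E)$. Letting $m\to\infty$ proves (iii), with $\sup_Cs$ on the right side if $C$ is open. Combined with \textsf{(LB)}, this gives the limit for open convex sets.

It remains to describe $\dom(s)$. This set is non-empty, and it is convex because $s=-p^*$. Its closure is therefore the intersection of the closed half-spaces $H=\{\lambda\le c\}$ that contain it. If $H\supset\dom(s)$, the bound for the open convex set $X\setminus H$ with $n=1$ shows that $\mu(H)=1$. Conversely, if $\mu(H)=1$, then $p(t\lambda)\le tc$ for all $t>0$, so $s=-\infty$ outside $H$.\qed

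\subsection{The role of $\ell^1(\omega_1)$}\label{s:l1}

\begin{Pro}\label{p:family}
If $X$ carries a Cramér model that is not tame, then $X$ contains an uncountable $\ell^1$-family. If moreover $X$ is a Fréchet space, then it has a subspace isomorphic to $\ell^1(\omega_1)$.
\end{Pro}

\textbf{Proof:} After scaling, there are $q\in\cQ$, $w\in\cW_q$ and $A\in\cF$ such that $\mu(A)>0$ and $w\ge1$ on $A$. In the Fréchet case we may take $A$ bounded, as at the start of Section~\ref{s:frechet}. Call a finite sequence $z=(z_1,\dots,z_k)$ in $X$ \emph{good} if, for every $n\ge0$ and almost every $y\in X^n$,
$$
\forall(c,a)\in\R^k\times\R^n\qquad\sum_j|c_j|\,w(z_j)+\sum_i|a_i|\,w(y_i)\le q\Big(\sum_jc_jz_j+\sum_ia_iy_i\Big).
$$
For $n=0$ this is a condition on $z$ alone. It suffices to test rational coefficients, so the empty sequence is good. By \textsf{(M$_2$)}, if $z$ is good, then $(z_1,\dots,z_k,y)$ is good for $\mu$-almost every $y\in X$.

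We choose points $e_\alpha\in A$, $\alpha<\omega_1$, by transfinite induction, so that $(e_{\alpha_1},\dots,e_{\alpha_k})$ is good whenever $\alpha_1<\dots<\alpha_k$. At stage $\alpha$ only countably many finite sequences have to be extended. They exclude a null set of choices for $e_\alpha$, so the induction goes through. The conditions with $n=0$ say that $(e_\alpha)$ is an $\ell^1$-family. In the Fréchet case this family is bounded, so $a\mapsto\sum a_\alpha e_\alpha$ is defined and continuous on $\ell^1(\omega_1)$. The lower estimate makes it an isomorphism onto its range.\qed

\medskip

For the converse we need seminorms that satisfy \textsf{(M$_3$)}. For Banach spaces, a renorming of the following kind is due to \cite{AMR23}.

\begin{Le}\label{l:renorm}
Let $Y\subset X$ be a subspace isomorphic to $\ell^1(\Gamma)$, with canonical basis $(e_\gamma)$. Then the topology of $X$ is defined by seminorms $r$ with the following property: for every $x\in X$ there is a countable set $\Gamma_x\subset\Gamma$ such that
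\begin{equation}\label{e:octa}
r\Big(x+\sum a_\gamma e_\gamma\Big)=r(x)+\sum|a_\gamma|
\end{equation}
whenever $a$ has finite support disjoint from $\Gamma_x$.
\end{Le}

\textbf{Proof:} Let $\|\cdot\|_1$ be the $\ell^1$ norm on $Y$, and let $q_0$ be a continuous seminorm on $X$ that dominates it on $Y$. The linear forms $\lambda$ with $|\lambda|\le q_0$ and $|\lambda(e_\gamma)|=1$ for all $\gamma$ form a weak$^*$ compact set. By the Hahn--Banach theorem, the continuous map $\Phi(\lambda)=(\lambda(e_\gamma))_\gamma$ sends this set onto $\{-1,1\}^\Gamma$. By compactness and Zorn's lemma, it has a minimal closed subset $F$ with $\Phi(F)=\{-1,1\}^\Gamma$. Put $N(x)=\max_{\lambda\in F}|\lambda(x)|$. Then $N\le q_0$, and $N=\|\cdot\|_1$ on $Y$.

Fix $x$, and choose $\theta=\pm1$ with $N(x)=\max_{\lambda\in F}\theta\lambda(x)$. The set
$$
O_k=\{\lambda\in F\,;\ \theta\lambda(x)>N(x)-1/k\}
$$
is non-empty and open in $F$. By minimality, $\Phi(F\setminus O_k)$ is a proper closed subset of $\{-1,1\}^\Gamma$. It therefore misses a non-empty cylinder, which depends on a finite set $\Gamma_k$ of coordinates. Let $\Gamma_x=\bigcup_k\Gamma_k$. If the support of $a$ is finite and avoids $\Gamma_x$, then each $O_k$ contains a form $\lambda$ with $\theta a_\gamma\lambda(e_\gamma)=|a_\gamma|$ for all $\gamma$. Hence $N(x+\sum a_\gamma e_\gamma)\ge N(x)+\sum|a_\gamma|$. By the triangle inequality, $N$ satisfies \eqref{e:octa}.

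For a continuous seminorm $q\ge q_0$, put $r(x)=N(x)+\inf_{y\in Y}q(x-y)$. This seminorm satisfies \eqref{e:octa}, and $r\le2q$. Choose $c$ with $q\le cN$ on $Y$. For all $y\in Y$,
$$
q(x)\le q(x-y)+cN(y)\le(1+c)\,q(x-y)+cN(x).
$$
Thus $q\le(1+c)r$, and the seminorms $r$ define the topology.\qed

\medskip

\textbf{Proof of Theorem~\ref{t:spaces}:} Proposition~\ref{p:family} gives the first assertion and shows that (i) implies (ii). By Theorems~\ref{t:main} and~\ref{t:frechet}, (ii) implies (iii) and (iv). The same theorems show that a non-tame model with symmetric $\mu$ violates both (iii) and (iv). It remains to construct such a model when $X$ contains $\ell^1(\Gamma)$ with $\Gamma$ uncountable.

Declare that $E\subset X^n$ belongs to $\cF_n$ if there are a countable set $\Gamma_0\subset\Gamma$ and a set $S\subset\{-1,1\}^n$ such that, for all distinct $\gamma_1,\dots,\gamma_n\notin\Gamma_0$ and all $\eta\in\{-1,1\}^n$,
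$$
(\eta_1e_{\gamma_1},\dots,\eta_ne_{\gamma_n})\in E\iff\eta\in S .
$$
Since $\Gamma$ is uncountable, $S$ is determined by $E$. Put $\PP_n(E)=2^{-n}|S|$. The map $E\mapsto S$ commutes with complements and countable unions, so we obtain a probability space. It is complete and satisfies \textsf{(M$_1$)}, and products of measurable sets are measurable. Let $E\in\cF_{m+n}$ be described by $\Gamma_0$ and $S$. Almost every $y\in X^m$ has the form $(\eta_ie_{\gamma_i})_{i\le m}$ with distinct $\gamma_i\notin\Gamma_0$. For such $y$, the section $E_y$ is described by $\Gamma_0\cup\{\gamma_1,\dots,\gamma_m\}$ and the section $S_\eta$. This proves \textsf{(M$_2$)}.

For the seminorms $r$ of Lemma~\ref{l:renorm}, and for all $x$ and $a$,
\begin{equation}\label{e:const}
r\Big(x+\sum_{i=1}^na_iX_i\Big)=r(x)+\sum_{i=1}^n|a_i|\qquad\text{a.s.}
\end{equation}
So \textsf{(M$_3$)} holds and the constant $1$ is a weight. The law $\mu$ is symmetric, as required.

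If $\Gamma=[0,1]$, we can instead take the product model in which $\mu$ is the law of $\eps e_U$, with $U$ uniform and $\eps$ an independent sign. The indices of a sample are then almost surely distinct and outside $\Gamma_x$, so \eqref{e:const} still holds.\qed

\section{Complements}

\subsection{The laws of the linear forms do not determine the entropy}

We give two product models on one Banach space. In both, all continuous linear forms are measurable. Each form has the same law in the two models, and the tame parts coincide, but the entropies differ.

Let $Z$ be the $\ell^1$-sum, over $t\in[0,1]$, of copies of $\ell^2([0,1])$. Let $e_{t,u}$ be the basis vector of index $u$ in the copy of index $t$. The subsets of $[0,1]^2$ whose section at every $t$ is countable form a $\sigma$-ideal of sets of inner Lebesgue measure zero. Lebesgue measure therefore has a complete extension for which they are all null. Let $e=e_{t,u}$, with $(t,u)$ drawn from this extension. For each $t$, a continuous linear form on $Z$ vanishes at $e_{t,u}$ for all but countably many $u$. Hence it vanishes at $e$ almost surely. On the other hand, each $z\in Z$ has only countably many non-zero components, so independent copies $e^{(i)}$ of $e$ satisfy almost surely
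\begin{equation}\label{e:Z}
\forall a\in\R^n\qquad\Big\|z+\sum_ia_ie^{(i)}\Big\|=\|z\|+\sum_i|a_i| .
\end{equation}

Let $\beta$ be uniform on $\{0,1\}$, and let $\xi\ge1$ be a real variable with $\EE(\exp(\theta\xi))=\infty$ for all $\theta>0$. Take $\beta$, $\xi$ and $e$ independent. On $X=\R\oplus_1Z$, consider the laws of
$$
\beta\,(\xi,e)\qquad\text{and}\qquad\beta\,(\xi,\xi e),
$$
each on its image $\sigma$-algebra. By \eqref{e:Z}, both define product models. In both, $\lambda(X_1)=\theta\beta\xi$ a.s., where $\theta=\lambda(1,0)$. In both, the norm of the second component is a weight, and $0$ is an atom. So $T=\{0\}$ and $p_T\equiv-\log2$. By Theorem~\ref{t:frechet}, $\sup s=-\log 2$. The same theorem applied to the real variable $\beta\xi$ gives $\sup(-p^*)=0$. Hence $s\ne-p^*$ in both models.

In the first model, every weight is essentially bounded. Indeed, for some $c>0$ a weight satisfies
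$$
w(X_1)+w(X_2)\le c\,\big(|\xi_1-\xi_2|+2\big)\qquad\text{a.s.\ on }\{\beta_1=\beta_2=1\}.
$$
Restricting $\xi_1$ and $\xi_2$ to a common interval of length one, we see that $w\le2c$ a.e. Hence $\Lambda=\{\theta\le0\}$. Theorem~\ref{t:main} gives $s=-\log2$ on the half-line $[0,+\infty)\times\{0\}$, and $s=-\infty$ elsewhere.

In the second model, $\beta\xi$ is a weight, so $\Lambda=X^*$. Thus $s=-\log2$ at the origin, and $s=-\infty$ elsewhere.

The set $\Lambda$ in Theorem~\ref{t:main} can therefore be replaced neither by $X^*$ nor by $\{p<\infty\}$.

\end{document}
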